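# Convergence of Gaussian Particle Flow for Gaussian Targets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Galy-Fajou, Perrone and Opper (2020) state that Gaussian Particle Flow recovers a $D$-dimensional Gaussian target from $D+1$ particles, and that in continuous time the mean and the trace of the precision converge linearly. We give a short, self-contained proof based on the inequality $a+1/a\ge2$. From any nonsingular initial covariance, the continuous flow shrinks the entire precision error by at least the factor $e^{-2t}$ in Frobenius norm. One Taylor expansion then proves convergence of the discrete algorithm, for sufficiently small learning rates with divergent sums.

## 1. Introduction

*Gaussian Particle Flow* (**GPF**) fits a Gaussian to a target density by moving a set of particles with affine maps. It was proposed by Galy-Fajou, Perrone and Opper (2020), referred to below as **GPO**. Their main guarantee concerns Gaussian targets and has two parts: $D+1$ particles converge to the exact parameters (their Theorem 1), and the continuous flow converges linearly in the mean and in the trace of the precision (their Theorem 2). Their argument consists of a fixed-point calculation, a linearization around the fixed point, and a separate trace calculation. It leaves open why the discrete iterates approach that fixed point. The difficulty is that the covariance obeys a nonlinear equation in matrices that need not commute.

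In this note we obtain both parts from one identity. If $C$ is the empirical covariance and $\Lambda$ the target precision, the error $\Delta=C^{-1}-\Lambda$ satisfies

$$\dot\Delta=-C^{-1}\Delta C-C\Delta C^{-1}.$$

In an eigenbasis of $C$, with eigenvalues $c_i$, the entry $\Delta_{ij}$ is damped at the instantaneous rate $c_i/c_j+c_j/c_i\ge2$. The resulting proof needs no classification of fixed points, free energy, linearization, invariance principle or commutativity assumption. It requires a nonsingular initial covariance and, in discrete time, small learning rates with divergent sums. For completeness, we also adapt the method to the remaining theorem of GPO, on fewer than $D+1$ particles. Earlier work is discussed in Appendix A.

## 2. Gaussian Particle Flow

### 2.1. Particle dynamics

The target is $\mathcal N(\mu,\Sigma)$ on $\mathbb R^D$ with $\Sigma\succ0$. Its precision $\Lambda=\Sigma^{-1}$ has extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

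For particles $x_1,\dots,x_N$, let

$$m=\frac1N\sum_i x_i,\qquad C=\frac1N\sum_i(x_i-m)(x_i-m)^\top .$$

The gradient of the negative log-density at $x_i$ is $g_i=\Lambda(x_i-\mu)$. Step $k$ of GPF, with learning rates $\gamma_k,\eta_k>0$, is

$$x_i\leftarrow x_i-\gamma_k\bar g-\eta_kA(x_i-m),\tag{1}$$

where

$$\bar g=\frac1N\sum_i g_i=\Lambda(m-\mu),\qquad A=\frac1N\sum_i g_i(x_i-m)^\top-I=\Lambda C-I .$$

This is Equation (7) of GPO, which their Algorithm 1 is meant to implement. (The printed pseudocode reverses the sign of $g_i$ and drops the leading $x_i$.) Taking the mean and covariance of (1) gives

$$m_{k+1}-\mu=(I-\gamma_k\Lambda)(m_k-\mu),\qquad C_{k+1}=(I-\eta_kA_k)\,C_k\,(I-\eta_kA_k)^\top .\tag{2}$$

The continuous flow is $\dot x_i=-\bar g-A(x_i-m)$, for which

$$\dot m=-\Lambda(m-\mu),\qquad \dot C=-AC-CA^\top .\tag{3}$$

GPO draw the initial particles independently from a Gaussian. When it is nondegenerate, each draw almost surely avoids the affine hull of the previous ones, as long as that hull is not all of $\mathbb R^D$. Thus $\operatorname{rank}C_0=\min(N-1,D)$ almost surely. In particular, $D+1$ particles give $C_0\succ0$.

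### 2.2. Error dynamics

For $C\succ0$, define the symmetric matrices

$$E=C-\Sigma,\qquad \Delta=C^{-1}-\Lambda .$$

A dot or $d/dt$ applied to a function of $C$ denotes its derivative along the vector field (3). The matrix $A$ factors in two ways:

$$A=\Lambda E=-\Delta C .$$

Substitute the first factorization into $\dot E=\dot C$ and the second into $\dot\Delta=-C^{-1}\dot CC^{-1}$. This gives

$$\dot E=-\Lambda EC-CE\Lambda,\qquad \dot\Delta=-C^{-1}\Delta C-C\Delta C^{-1}.\tag{4}$$

Now take the inner product of each equation with its own error. For the second, evaluate it in an orthonormal eigenbasis of $C$, with eigenvalues $c_i>0$:

$$\frac{d}{dt}\|E\|^2=-4\operatorname{tr}(E\Lambda EC)=-4\|\Lambda^{1/2}EC^{1/2}\|^2\le0,\tag{5}$$

$$\frac{d}{dt}\|\Delta\|^2=-2\sum_{i,j}\Big(\frac{c_j}{c_i}+\frac{c_i}{c_j}\Big)\Delta_{ij}^2\le-4\|\Delta\|^2 .\tag{6}$$

The basis serves only to evaluate $2\operatorname{tr}(\Delta\dot\Delta)$ at one point, so it is never differentiated.

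Finally, given $C_0\succ0$, put

$$V(C)=\|E\|^2+\|\Delta\|^2,\qquad K=\{C\succ0:\ V(C)\le V(C_0)\}.$$

Both $C$ and $C^{-1}$ are bounded on $K$, so $K$ is a compact set of positive definite matrices.

### 2.3. Convergence for Gaussian targets

The theorems are numbered as in GPO.

**Theorem 1** *Let $C_0\succ0$, as holds almost surely for $N\ge D+1$ particles initialized as above. Fix $\rho\in(0,2)$. There is $\eta_*>0$, depending only on $\Lambda$, $C_0$ and $\rho$, such that if $\gamma_k\le1/\lambda_{\max}$ and $\eta_k\le\eta_*$ for all $k$, then every $C_k$ is positive definite and*

$$\|m_k-\mu\|\le e^{-\lambda_{\min}\sum_{j<k}\gamma_j}\,\|m_0-\mu\|,\qquad \|C_k^{-1}-\Lambda\|\le e^{-\rho\sum_{j<k}\eta_j}\,\|C_0^{-1}-\Lambda\| .$$

*If also $\sum_k\gamma_k=\sum_k\eta_k=\infty$, as for constant learning rates, then $m_k\to\mu$ and $C_k\to\Sigma$.*

**Proof:** See Appendix B.

GPO ask that the learning rates prevent unstable steps, without stating a condition. Section 3 shows that a restriction depending on the initial particles is unavoidable.

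**Theorem 2** *Let $C_0\succ0$. The continuous flow exists for all $t\ge0$, keeps $C_t\succ0$, and satisfies*

$$m_t-\mu=e^{-\Lambda t}(m_0-\mu),\tag{7}$$

$$\operatorname{tr}(C_t^{-1}-\Lambda)=e^{-2t}\operatorname{tr}(C_0^{-1}-\Lambda),\tag{8}$$

$$\|C_t^{-1}-\Lambda\|\le e^{-2t}\,\|C_0^{-1}-\Lambda\| .\tag{9}$$

**Proof:** See Appendix C.

Equations (7) and (8) are Theorem 2 of GPO. They print (7) with norms around the two vectors, which equates a scalar with a matrix, so we state the intended vector identity. They also conjecture that the convergence rate of the covariance is asymptotically independent of the target. Inequality (9) gives this for the precision at every finite time. The covariance inherits the exponent, since $E=-C\Delta\Sigma$ and $C_t$ stays in $K$.

**Theorem 3** *Let $C_0$ have rank $r$. (For $N\le D$ particles initialized as above, $r=N-1$ almost surely.) There is $\eta_*>0$, depending only on $\Lambda$ and $C_0$, with the following property. If $\gamma_k\le1/\lambda_{\max}$ and $\eta_k\le\eta_*$ for all $k$, and $\sum_k\gamma_k=\sum_k\eta_k=\infty$, then $m_k\to\mu$ and every $C_k$ has rank $r$. Moreover, the ordered nonzero eigenvalues of $C_k$ converge to $r$ of the eigenvalues of $\Sigma$, counted with multiplicity.*

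**Proof:** See Appendix D. This result is not used for Theorems 1 and 2.

## 3. Examples

**Learning rates must be restricted.** For $D=1$, $\Lambda=1$ and a constant rate $\eta$, the variance recursion (2) is

$$c_{k+1}=c_k\big(1+\eta(1-c_k)\big)^2 .$$

If $c_0=1+1/\eta$, the particles collapse in one step. If $c_0>1+2/\eta$, the squared factor exceeds one and increases with $k$, so $c_k\to\infty$. For two Gaussian initial particles, the latter event has positive probability for every fixed $\eta$. Hence $\eta_*$ cannot be independent of $C_0$.

**The bound (9) is sharp.** Suppose $C_0$ commutes with $\Lambda$, and set $C_t^{-1}=\Lambda+e^{-2t}\Delta_0$. This matrix is positive definite and commutes with $\Delta_t=e^{-2t}\Delta_0$, so it solves (4). Equality then holds in (9) for all $t$.

## 4. Conclusion

For Gaussian targets and nonsingular initial covariances, convergence of GPF reduces to the two inequalities (5) and (6). Together they confine the covariance to a compact set, and the second gives the rate. Both steps survive discretization with small learning rates. The threshold $\eta_*$ comes from compactness, and we have not determined its best value. We do not address the further conjecture of GPO that the limits in Theorem 3 are the largest eigenvalues of $\Sigma$.

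## Appendix A. Related Work

**Gaussian Particle Flow.** The moment equations (3), the treatment of the mean, and the idea of differentiating $C^{-1}$ and using its trace to prevent collapse come from Appendix F of GPO. Our additional step is to factor the precision equation as in (4) and pair it with $\Delta$, whereas a trace pairs it with $I$. The journal version (Galy-Fajou et al., 2021) also states linear convergence. As we recall it, it adds decay estimates for the free energy of the continuous flow: an asymptotic rate independent of the target, and a finite-time rate depending on the target.

**Stein variational gradient descent.** With a bilinear kernel and centered particles and target, *Stein Variational Gradient Descent* (**SVGD**) has the same covariance dynamics as GPF. Liu and Wang (2018) show that its full-rank fixed points match the mean and covariance of a Gaussian target, without studying convergence to them.

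The closest convergence analysis is that of Liu et al. (2023), who prove linear convergence for Gaussian targets. Stein and Li (2025) extend it to more general bilinear kernels. As we recall the results of Liu et al., they include an $O(e^{-2t})$ rate for the centered flow, the commuting solution used in Section 3, and a discrete-time theorem with explicit step sizes when $C_0$ commutes with $\Sigma$. We have not rechecked the recalled details of this paper or of the journal version against their full texts.

Convergence of the flow and its asymptotic exponent should therefore be regarded as known. Our contribution is the short argument, which also covers noncommuting initial covariances in discrete time. We are not aware of an earlier statement of (9).

**Related approaches.** Precision coordinates are standard for the Gaussian Fisher–Rao flow, which is linear in them when the target is Gaussian (see, e.g., Chen et al., 2023). Equation (4) is not linear, but (6) shows that it still gives a uniform decay rate. The passage from a flow to small steps by Taylor's formula is the usual descent argument of smooth optimization. Our proofs invoke no result from the papers above.

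## Appendix B. Convergence of the algorithm ($N\ge D+1$)

**Mean.** For $\gamma_k\le1/\lambda_{\max}$, the symmetric matrix $I-\gamma_k\Lambda$ has operator norm $1-\gamma_k\lambda_{\min}\le e^{-\gamma_k\lambda_{\min}}$. The bound on the mean follows from (2).

**Covariance.** By (2), a step of size $\eta\le1$ from $C\in K$ leads to

$$C^+=C+\eta\dot C+\eta^2ACA^\top .$$

Since $A=-\Delta C$, and $C$ and $\Delta$ are bounded on $K$, we have, uniformly on $K$,

$$C^+-C=O(\eta\|\Delta\|),\qquad C^+-C-\eta\dot C=O(\eta^2\|\Delta\|^2).$$

For small $\eta$, the segment from $C$ to $C^+$ therefore lies in a fixed compact neighborhood of $K$ among the positive definite matrices.

Let $f$ be either $V$ or $\|\Delta\|^2$. Its first and second derivatives are bounded on that neighborhood, and $\dot f\le-4\|\Delta\|^2$ by (5) and (6). Taylor's formula gives a constant $L$, depending only on $\Lambda$ and $K$, such that

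$$f(C^+)\le f(C)-4\eta\|\Delta\|^2+L\eta^2\|\Delta\|^2 .$$

Choose $\eta_*$ small enough for this to hold and for $L\eta_*\le4-2\rho$. Then

$$f(C^+)\le f(C)-2\rho\eta\|\Delta\|^2\qquad\text{for all } C\in K,\ \eta\le\eta_* .$$

Taking $f=V$ shows that $C^+\in K$, so every iterate lies in $K$. Taking $f=\|\Delta\|^2$ then gives

$$\|\Delta_{k+1}\|^2\le(1-2\rho\eta_k)\|\Delta_k\|^2\le e^{-2\rho\eta_k}\|\Delta_k\|^2,$$

which iterates to the stated bound. If $\sum_k\eta_k=\infty$, then $C_k^{-1}\to\Lambda$, and hence $C_k\to\Sigma$. ∎

## Appendix C. Rates for the continuous flow

The particle equations are polynomial, so they have a unique maximal solution. Solving the linear equation for $m$ in (3) gives (7).

By (5) and (6), $V$ does not increase while $C_t\succ0$. Thus $C_t$ stays in the compact set $K$ and never becomes singular. Both $m_t$ and $\sum_i\|x_i-m_t\|^2=N\operatorname{tr}C_t$ are bounded, so the solution exists for all $t\ge0$.

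The trace of the second equation in (4) is $\frac{d}{dt}\operatorname{tr}\Delta=-2\operatorname{tr}\Delta$, which gives (8). By (6), $e^{4t}\|\Delta_t\|^2$ does not increase, which gives (9). ∎

## Appendix D. Convergence with fewer particles ($N\le D$)

The argument for the mean in Appendix B does not involve $C$, so it still applies. The covariance claim is trivial for $r=0$, so let $r\ge1$.

Write $C_0=Z_0Z_0^\top$ with $Z_0\in\mathbb R^{D\times r}$ of rank $r$. By (2), $C_k=Z_kZ_k^\top$, where

$$Z_{k+1}=Z_k-\eta_kR(Z_k),\qquad R(Z)=\Lambda EZ,\qquad E=ZZ^\top-\Sigma .$$

**A compact invariant set.** For $Z$ of rank $r$, put $G=Z^\top Z$ and $h=\operatorname{tr}G^{-1}$. Along the vector field $\dot Z=-R=Z-\Lambda ZG$, we have $\dot G=2G-GZ^\top\Lambda Z-Z^\top\Lambda ZG$. Together with the computation in (5), this gives

$$\frac{d}{dt}\|E\|^2=-4\|\Lambda^{1/2}EZ\|^2\le-\frac{4\|R\|^2}{\lambda_{\max}},$$

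$$\dot h=-2h+2\operatorname{tr}(\Lambda ZG^{-1}Z^\top)\le-2h+2\operatorname{tr}\Lambda .$$

The last inequality holds because $ZG^{-1}Z^\top$ is an orthogonal projector.

Let $b=\max\{h(Z_0),\,1+\operatorname{tr}\Lambda\}$. Let $K_r$ be the set of $Z$ of rank $r$ with $\|E\|\le\|E_0\|$ and $h\le b$. These conditions bound the singular values of $Z$ above and away from zero, so $K_r$ is compact.

By Taylor's formula, there is a constant $L$ such that, for all sufficiently small $\eta\le1/2$ and all $Z\in K_r$, the matrix $Z^+=Z-\eta R$ has rank $r$ and satisfies

$$\|E^+\|^2\le\|E\|^2-\Big(\frac4{\lambda_{\max}}-L\eta\Big)\eta\|R\|^2\le\|E\|^2-\frac{\eta\|R\|^2}{\lambda_{\max}},$$

$$h(Z^+)\le(1-2\eta)h+2\eta\operatorname{tr}\Lambda+L\eta^2\le(1-2\eta)b+2\eta(1+\operatorname{tr}\Lambda)\le b .$$

This fixes $\eta_*$. All $Z_k$ lie in $K_r$, and summing the first inequality gives $\sum_k\eta_k\|R_k\|^2<\infty$, where $R_k=R(Z_k)$.

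**The limit.** The polynomial map $R$ is Lipschitz on $K_r$, so $\|R_{k+1}-R_k\|=O(\eta_k\|R_k\|)$. The increments of $\|R_k\|^2$ are therefore $O(\eta_k\|R_k\|^2)$, which is summable. Thus $\|R_k\|^2$ converges, and its limit is zero because $\sum_k\eta_k=\infty$.

Every limit point $Z$ of $(Z_k)$ consequently has rank $r$ and satisfies $EZ=0$. In other words, $C=ZZ^\top$ agrees with $\Sigma$ on the range of $C$. The $r$ nonzero eigenvalues of $C$ are then eigenvalues of $\Sigma$, counted with multiplicity.

Let $s_k\in\mathbb R^r$ list the nonzero eigenvalues of $C_k$ in decreasing order. It is a uniformly continuous function of $Z_k\in K_r$. Hence $(s_k)$ is bounded, has finitely many limit points, and satisfies $s_{k+1}-s_k\to0$. It eventually stays in the union of small, separated balls around those points, with steps too short to pass from one ball to another. It therefore converges to one of them. ∎
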